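# On the External Clocks That Keep Saturated-Linear Symmetric Hopfield Nets Computing

Claude

*Autonomous unpublished manuscript*

We study finite symmetric Hopfield nets with the saturated-linear activation function, updated in parallel with exact arithmetic and driven by an arbitrary bounded real clock signal. We prove a dichotomy, decided by an explicit condition on the partial sums of the clock. If the condition holds, every asymmetric analog network of $n$ neurons is simulated exactly, through a fixed affine readout, by a symmetric net of $O(n)$ units. If it fails, every symmetric net converges to a cycle of length at most two. A periodic clock whose amplitude decreases to zero always fails, however slowly it fades, whereas some square-summable clocks succeed. Consequently, a symmetric net can perform an infinite computation on a finite total supply of energy. With suitable square-summable clocks, $\nu$ simulated updates take time $O(\nu^{2+\delta})$ for any fixed $\delta>0$, and time $O(\nu^2)$ is in general impossible.

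## 1 Introduction

A recurrent network with symmetric weights has a bounded energy function that decreases as the network computes (Hopfield, 1982; Marcus & Westervelt, 1989; Koiran, 1994). Simulations of asymmetric networks by symmetric ones therefore rely on a clock. An internal clock delivers finitely many pulses, which suffices for convergent binary computations (Orponen, 1996; Šíma & Orponen, 2003). Asymmetric analog networks, however, can simulate Turing machines (Siegelmann & Sontag, 1995), so the number of pulses they require has no bound.

Šíma, Orponen, and Antti-Poika (2000, theorem 5) solved this problem with an external clock, which they interpreted as a source of energy. They proved that a *binary* clock sequence allows symmetric nets to simulate all asymmetric analog networks unless it eventually has period two, in which case it cannot prevent convergence. In this article, we determine how far their hypothesis on the clock can be weakened. The clock may take arbitrary bounded real values, may be irregular, and may fade to zero. We know of no earlier characterization for such clocks.

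Section 2 defines the decisive property, which we call *swinging*. Roughly, some affine function of the clock must have partial sums that rise and fall by a fixed amount infinitely often. The individual clock values may be arbitrarily small.

In section 3 we show that every swinging clock supports an exact simulation of linear size. This cannot be done by amplifying the signal into binary pulses: under a square-summable clock, no unit can keep making jumps of fixed size between times of equal parity. Our net instead moves along a continuum of equilibria, and its analog data are unaffected by the waveform that drives it.

In section 4 we prove the matching negative result: under a clock that is not swinging, every symmetric net converges. No summability assumption is needed.

Section 5 applies the criterion to fading clocks. It shows that a finite amount of energy suffices for an infinite computation, and that the price under square-summable clocks is an essentially quadratic slowdown.

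Several ideas have precedents. Bennett (1982) described mechanical computers whose dissipation per step vanishes with their speed, and Dyson (1979) proposed sustaining endless activity on finite energy by slowing down. Our sequencer is an analog version of the twisted-ring counter; for mechanical counters under cyclic driving, see Kwakernaak and van Hecke (2023). Separate registers for the old and new states already appear in Šíma et al. (2000). Our convergence proof begins with a standard argument from stochastic approximation (Benaïm, 1999). It then projects the iterates onto strata, a method that Lai and Song (2025) apply to subgradient sequences with step sizes of order $1/k$.

## 2 Basic Notions

Write $\xi^+=\max(\xi,0)$, $\xi^-=(-\xi)^+$, and $\sigma(\xi)=\xi^+-(\xi-1)^+$. These functions act on vectors coordinatewise, and $\|\cdot\|$ is the Euclidean norm. An *analog network* $\hat N$ of $n$ neurons evolves in $[0,1]^n$ by
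$$\hat y(\nu+1)=\sigma(\hat W\hat y(\nu)+\hat b),$$
where $\hat W$ is any real matrix. A *clock* is a bounded real sequence $c(0),c(1),\dots$. A *clocked Hopfield net* evolves by
$$y(t+1)=\sigma\big(Wy(t)+b+c(t)w\big),\qquad W=W^{T}. \tag{2.1}$$
We say that a run *converges* if both $y(2k)$ and $y(2k+1)$ have limits.

A clocked net *simulates* $\hat N$ under $c$ if there are an affine encoding map, an affine readout map, a flag unit, and a threshold with the following property. Start the net from the encoding of any $\hat y(0)$. Then the even times at which the flag exceeds the threshold split into nonempty finite sets $G_1<G_2<\cdots$, and the readout equals $\hat y(\nu)$ at every time in $G_\nu$. The readout does not depend on time, so the simulated states are represented at a fixed scale forever.

A *block* of a sequence is a finite set of consecutive terms. A sequence *swings by* $h>0$ if it has arbitrarily late blocks with sum at least $h$ and arbitrarily late blocks with sum at most $-h$. The clock $c$ is *swinging* if, for some reals $\alpha_0,\alpha_1,\beta$, the sequence
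$$\alpha_0c(2k)+\alpha_1c(2k+1)+\beta,\qquad k=0,1,\dots, \tag{2.2}$$
swings by 1.

If $c(2k)$ or $c(2k+1)$ has no limit, then blocks of length one show that $c$ is swinging. Hence a binary clock is swinging exactly when it does not eventually have period two, which is the condition of Šíma et al. (2000).

## 3 An Exact Simulation Under Any Swinging Clock

The simulating net has two parts. A ratchet of constant size converts the swings of the clock into an approximate triangle wave. This wave moves two registers in opposite directions, and each register is loaded from the other as it rises from zero.

**Theorem 1.** *Let $c$ be a swinging clock. Every analog network $\hat N$ of $n$ neurons is simulated under $c$ by a clocked Hopfield net with $O(n)$ units, where the implied constant is absolute. The weights may depend on $c$. They can be chosen rational if $\hat W$, $\hat b$, and the coefficients in equation 2.2 are rational.*

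We prove two lemmas first. Throughout this section, a prime denotes the value of a variable after one update.

### 3.1 One-Way Gates

Consider systems on $[0,1]^J$ of the form
$$z'=\sigma\Big(Sz+b+\sum_{\ell}\sigma(\ell(z))\nabla\ell-\sum_{g}g(z)^+e_{j(g)}+d_k\,\omega\Big). \tag{3.1}$$
Here $S$ is symmetric with eigenvalues in $(0,1]$, the vectors $b,\omega$ are fixed, $e_j$ is the $j$th unit vector, and $d_k$ is the input at update $k$. The sums range over two finite lists of affine functions, of total length $J_1$. Each function $g$ is called a *gate* and is attached to one coordinate $j(g)$. A state is *legal* if
$$z_{j(g)}>0\ \Longrightarrow\ g(z)\le 0\qquad\text{for every gate } g.$$
A gate acts in one direction only, since the coordinates that it reads feel no reaction. On legal states this can be achieved with symmetric weights.

**Lemma 1.** *For every swinging clock there is a constant $B_0$ with the following property. Given a system 3.1 and an integer $R\ge1$, there is a clocked Hopfield net with $O(RJ+J_1)$ units, $J$ of them called visible, such that in every run:*

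1. *the visible state $z$ at time $2k$, if legal and of norm at most $R$, is followed at time $2k+2$ by the state $z'$ of equation 3.1;*
2. *the inputs $d_k$, which may depend on the run, satisfy $|d_k|\le B_0$ and swing by 3.*

*If $c(2k)$ converges, then $d_k$ is eventually three times the sequence 2.2. Rational data give rational weights.*

**Proof.** The net is bipartite, with a visible and a hidden layer. We follow the visible layer at even times and the hidden layer at odd times; the remaining states never influence these. By symmetry, a hidden unit with excitation $\ell(z)$ adds $\sigma(\ell(z))\nabla\ell$ to the visible excitations. This implements the first sum.

For a gate $g$ attached to $j$, introduce two hidden units with excitations
$$\delta g(z)-z_j/\delta\qquad\text{and}\qquad-\delta g(z),$$
where $\delta>0$ is so small that $|\delta g|\le1$ on the cube. In a legal state their outputs are $\delta g^+$ and $\delta g^-$. Together they contribute
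$$\delta g^+(\delta\nabla g-e_j/\delta)-\delta^2g^-\nabla g=-g^+e_j+\delta^2g\,\nabla g .$$
The last term is affine in $z$, with matrix $\delta^2\nabla g\nabla g^T$. For small $\delta$, the matrix $S_1=S-\delta^2\sum_g\nabla g\nabla g^T$ that remains to be implemented is positive definite.

Next we connect the clock through one hidden unit $v$. Suppose that $c(2k)$ has no limit. Choose a rational $c_*$ strictly between its lower and upper limits, and let
$$v=\sigma\big(6\,\omega\cdot z+\alpha(c(2k)-c_*)\big).$$
For large $\alpha$, this unit takes each of the values 0 and 1 infinitely often, whatever $z$ does. It contributes $6v\omega$, so a suitable bias gives $d_k=6v-3$.

Suppose instead that $c(2k)$ converges. Multiply $\alpha_0,\alpha_1,\beta$ by 3. Choose $0<\lambda\le1$ so that $|\lambda\,\omega\cdot z|\le1/4$ on the cube and $S_1-\lambda^2\omega\omega^T$ is positive definite, and replace $S_1$ by this matrix. For a rational $c_*$ sufficiently close to the limit, the unit
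$$v=\sigma\big(\tfrac12+\lambda\,\omega\cdot z+\alpha_0(c(2k)-c_*)/\lambda\big)$$
is eventually unsaturated. Also feed the clock directly to the visible layer, with weights $\alpha_1\omega$. With a suitable bias we obtain
$$d_k=\lambda\big(v-\tfrac12-\lambda\,\omega\cdot z\big)+\alpha_0c_*+\alpha_1c(2k+1)+\beta .$$
This is bounded in terms of the clock alone and eventually equals $\alpha_0c(2k)+\alpha_1c(2k+1)+\beta$.

Finally, write $S_1=\sum aa^T$ with at most $4J$ vectors $a$, which necessarily have norm at most 1. If $S_1$ is rational, its $LDL^T$ factorization and Lagrange's four-square theorem provide rational vectors. For each $a$, introduce $2R$ hidden units with excitations $a\cdot z-i$, where $i=-R,\dots,R-1$. When $\|z\|\le R$, their outputs sum to $a\cdot z+R$, so they contribute $aa^Tz$ plus a constant. All constants are absorbed into the visible biases. ∎

### 3.2 The Ratchet

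Let $m=1401$. The ratchet has variables $a_0,\dots,a_{m-1}\in[0,1]$, initially zero, extended to all integer indices by $a_{i+m}=1-a_i$. For $0\le i<m$, put $\mu_i=2$ if $i$ is even and $\mu_i=1$ if $i$ is odd, and extend $\mu$ with period $m$. Under a force $F$ with $|F|\le B$, one update is
$$x_i=\sigma\Big(a_i+\frac K{\mu_i}(a_{i+1}+a_{i-2}-1)\Big),\qquad L_i=x_{i-1}+x_{i+2}-1, \tag{3.2}$$
$$a_i'=\sigma\Big(\frac{a_i+x_i}2+\frac K{2\mu_i}L_i+(-1)^iF\Big), \tag{3.3}$$
where $K\ge8(B+1)$ is an integer. These equations respect the extension of the indices, because $m$ is odd and $\sigma(1-\xi)=1-\sigma(\xi)$. By the choice of $K$,
$$L_i\ge\tfrac12\Rightarrow a_i'=1,\qquad L_i\le-\tfrac12\Rightarrow a_i'=0. \tag{3.4}$$

Let $I_s$ denote the conjunction of the following conditions:

- (i) $a_i=1$ for $s+2-m\le i\le s-3$;
- (ii) $a_{s-2}+a_{s-1}\ge1$ and $a_{s-1}+a_s\ge1$;
- (iii) $a_{s+1}=0$ or $a_{s-2}=1$.

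The *stage* $s$ is initially 0. It increases by one at each update after which $I_{s+1}$ holds.

**Lemma 2.** *For every sequence of forces bounded by $B$, condition $I_s$ holds throughout stage $s$. The stage increases during any period that contains both a block with $\sum F\ge2$ and a block with $\sum F\le-2$.*

**Proof.** Initially $I_0$ holds. We show that $I_s$ is followed by $I_s$ or $I_{s+1}$.

Under $I_s$ we have $x_i=1$ for $s+2-m\le i\le s-1$. For $i\le s-4$ this follows from $a_i=a_{i+1}=1$. For the other three indices it follows from $a_{i-2}=1$ and $a_i+a_{i+1}\ge1$. Hence $L_i=1$ and $a_i'=1$ for $s+3-m\le i\le s-3$, while
$$(L_{s-2},L_{s-1},L_s,L_{s+1},L_{s+2})=(x_s,\ x_{s+1},\ 0,\ x_s-1,\ x_{s+1}-1).$$
The force cancels when the excitations of two adjacent variables are added. If their sum is at least 1, then so is the sum of the two new values. This applies to both pairs in condition (ii), which is therefore preserved.

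Suppose that $x_{s+1}\le1/2$. Then $a'_{s+2}=0$, which completes condition (i). Equation 3.4 gives $a'_{s+1}=0$ if $x_s\le1/2$ and $a'_{s-2}=1$ otherwise. Thus $I_s$ holds again.

Suppose that $x_{s+1}>1/2$. Since $a_{s+2}=0$, we have $a_{s+1}\ge x_{s+1}>1/2$. So $a_{s-2}=1$ by condition (iii), and $x_s=1$. It follows that $a'_{s-2}=a'_{s-1}=1$. The excitations of $a_s$ and $a_{s+1}$ sum to at least $\frac12\cdot\frac12+\frac12\cdot\frac32=1$. Thus $I_{s+1}$ holds.

For the second assertion, put $\tilde F=(-1)^sF$ and $D=1-a_{s-2}$. Under $I_s$,
$$a_s'=\sigma\Big(\frac{a_s+x_s}2+\tilde F\Big),\qquad D'=\sigma\Big(\frac D2-\frac K{2\mu_{s-2}}x_s-\tilde F\Big).$$
Define $\phi=a_s$ if $D=0$, and $\phi=-D$ otherwise. Since $D=0$ implies $x_s\ge a_s$, in both cases
$$a_s'\ge\sigma(\phi+\tilde F),\qquad D'\le\sigma(-\phi-\tilde F).$$
Therefore $\phi'\ge\min(1,\phi+\tilde F)$. If the stage remained $s$ through a block with $\sum\tilde F\ge2$, then $\phi$, which is at least $-1$, would equal 1 after some update of the block. But $a_s=a_{s-2}=1$ together with $I_s$ implies $I_{s+1}$, a contradiction. ∎

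Let $\langle s\rangle$ be the distance from $s$ to $2m\mathbb Z$, and define the *height*
$$H=\sum_{i=0}^{m-1}(-1)^i\mu_ia_i .$$
In the state with $a_i=1$ for $s-m\le i<s$, the height is $\langle s\rangle/2$ or $\langle s\rangle/2+3/2$. Any state satisfying $I_s$ differs from this one in at most four variables. Hence
$$|H-\langle s\rangle/2|\le10. \tag{3.5}$$

We also need the control signal $\gamma=1-a_0+a_{700}\ge0$. By condition (i), with stages read modulo $2m$,
$$\gamma=0\ \text{ for }3\le s\le698,\qquad\gamma\ge1\ \text{ for }703\le s\le2m-2. \tag{3.6}$$
The signal $\bar\gamma=1-a_m+a_{m+700}$ behaves in the same way $m$ stages later.

### 3.3 The Registers

**Proof of Theorem 1.** We first rewrite $\hat N$ using positive parts only. Let $U\ge1$ be an integer bounding the absolute values of its excitations. For $X\in\mathbb R^{2n}$ and $1\le j\le n$, put
$$\rho(X)_j=U(X_j-X_{n+j}),\qquad\xi_j(X)=\frac{(\hat W\rho(X)+\hat b)_j}U,\qquad\xi_{n+j}(X)=\xi_j(X)-\frac1U .$$
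Let $Z^{(0)}=(\hat y(0)/U,\,0)$ and $Z^{(\nu+1)}=\xi(Z^{(\nu)})^+$. By induction, $Z^{(\nu)}\in[0,1]^{2n}$ and $\rho(Z^{(\nu)})=\hat y(\nu)$.

*The system.* Besides the ratchet, we use a variable $\tau$, an upper register $r,P_1,\dots,P_{2n}$, and a lower register $\bar r,\bar P_1,\dots,\bar P_{2n}$. Choose a rational $\varepsilon>0$ with $70(2n+1)\varepsilon^2\le1$, and abbreviate
$$p=\tau-1,\qquad\bar p=\frac m{200}-\tau-1,\qquad X_j=r-P_j,\qquad\bar X_j=\bar r-\bar P_j,$$
$$h=r+\sum_jP_j-\bar r-\sum_j\bar P_j,\qquad f=\frac12\Big(\frac H{100}-\tau-\varepsilon^2h\Big).$$
Let $M\ge7$ be an integer bounding all $\xi_j$ on $[0,7]^{2n}$. The ratchet uses $B=B_0+1$ and receives the force $F=d_k-f/20000$. The other variables evolve by
$$\begin{aligned}
\tau'&=\tau+f,\\
r'&=(r+f-p^-)^+, & P_j'&=\big(P_j+f-p^--(\xi_j(\bar X)-r-M\gamma)^+\big)^+,\\
\bar r'&=(\bar r-f-\bar p^-)^+, & \bar P_j'&=\big(\bar P_j-f-\bar p^--(X_j-\bar r-M\bar\gamma)^+\big)^+ .
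\end{aligned} \tag{3.7}$$
Thus every register variable has the gate $-p$ or $-\bar p$, and each $P_j$ or $\bar P_j$ has a second gate, its *data gate*. Initially $\tau=r=P_j=0$, $\bar r=\bar p$, and $\bar P_j=\bar p-Z_j^{(0)}$.

*Invariants.* We claim that, at all times, $I_s$ holds and
$$\Big|\tau-\frac{\langle s\rangle}{200}\Big|\le\frac14,\qquad0\le P_j\le r=p^+,\qquad0\le\bar P_j\le\bar r=\bar p^+. \tag{3.8}$$
This is true initially. If it is true now, then all register variables lie in $[0,7]$, so $\varepsilon^2|h|\le1/10$. Equation 3.5 gives $|f|\le1$, and lemma 2 applies to the next update. The new error in $\tau$ is at most
$$\tfrac18+\tfrac1{20}+\tfrac1{20}+\tfrac1{200}<\tfrac14 .$$
Moreover, $r'=(p+f)^+=(p')^+$ and $P_j'\le r'$, and similarly for the lower register. This proves the claim.

A block sum of $f$ is a difference of two values of $\tau$, so its absolute value is at most 8. Since $d_k$ swings by 3, the force $F$ swings by 2. By lemma 2, the ratchet passes through every stage.

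Equation 3.8 shows that the gates $-p$ and $-\bar p$ always meet the legality condition. It also gives
$$p\le0\ \text{ if }\langle s\rangle\le150,\qquad p\ge1\ \text{ if }\langle s\rangle\ge450,$$
and the same for $\bar p$ with $s$ shifted by $m$.

*Exactness.* Say that the upper register *stores* $Z\in[0,1]^{2n}$ if $P_j=(p-Z_j)^+$ for all $j$, and likewise for the lower one. If $p\le0$, the register is zero and stores every $Z$. If $p\ge1$ and it stores $Z$, then $X=Z$.

Round $\nu\ge1$ consists of the stages $2m(\nu-1)+s$ with $0\le s<2m$; we now count stages from its start. Assume that the lower register stores $Z^{(\nu-1)}$ for $0\le s\le m-450$. Then $\xi(\bar X)^+=Z^{(\nu)}$ during these stages. Write $Z=Z^{(\nu)}$.

1. For $0\le s\le3$ and for $s=2m-1$, the upper register is zero. It stores $Z$, and its gates meet the legality condition.

2. For $3\le s\le698$, we have $\gamma=0$. The two gates of $P_j$ together subtract
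$$p^-+(\xi_j(\bar X)-p^+)^+=(Z_j-p)^+ .$$
If the register stores $Z$, then
$$P_j'=\big((p-Z_j)^+-(Z_j-p)^++f\big)^+=(p'-Z_j)^+ .$$
So it continues to store $Z$, whatever the sign or size of $f$. Also, $P_j>0$ implies $r>Z_j\ge\xi_j(\bar X)$, as legality requires.

3. For $699\le s\le702$, the data gates are nonpositive because $r\ge1\ge\xi_j(\bar X)$. For $703\le s\le2m-2$, they are nonpositive because $\gamma\ge1$. Legality follows. Moreover, for $699\le s\le2m-450$ we have $p\ge1$, so $P_j'=(p-Z_j+f)^+$ and the register continues to store $Z$.

In particular, the upper register stores $Z^{(\nu)}$ for $m\le s\le2m-450$. Apply the same argument $m$ stages later, with the registers exchanged and the identity map in place of $\xi$. It shows that the lower gates meet the legality condition and that the lower register stores $Z^{(\nu)}$ for $0\le s\le m-450$ in the next round. At time zero the lower register is in case 3 and stores $Z^{(0)}$, which starts the induction.

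Whenever $\tau>3$ in round $\nu$, we have $\langle s\rangle\ge450$, and hence $\rho(X)=\hat y(\nu)$. This occurs in every round, for example at stage $m$. Thus $\tau$ serves as the flag.

*Realization.* It remains to put the system into the form 3.1. The visible units are:

- $2\mu_i$ equal copies of each $a_i$, for $0\le i<m$;
- one unit with state $(\tau+1)/10$;
- the register variables multiplied by $\varepsilon/10$.

By equation 3.8, the unit for $\tau$ never saturates, and the register units never reach 1. In all affine expressions, read $a_i$ as the average of its copies. Multiply the gates by $\varepsilon/10$. Let $\omega$ equal $(-1)^i$ on the copies of $a_i$ and zero elsewhere.

As the functions $\ell$, take $\mu_i$ copies of the excitation of $x_i$ in equation 3.2, for $0\le i<m$. Up to a constant, their contribution to one copy of $a_i$ is
$$\frac{\mu_ix_i+K(x_{i-1}+x_{i+2})}{2\mu_i},$$
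as equation 3.3 requires.

The gradient $\nabla f$ has entries $(-1)^i/400$ on the copies of $a_i$, $-5$ on the unit for $\tau$, $-5\varepsilon$ on the upper register, and $5\varepsilon$ on the lower register. All occurrences of $f$ in the system therefore make up the single term $-\frac1{50}f\,\nabla f$. Accordingly, take
$$S=S_0-\tfrac1{50}\nabla f\,\nabla f^T,$$
where $S_0$ is diagonal, with entries $1/2$ on the ratchet and 1 elsewhere. The eigenvalues of $S$ are at most 1. They are positive because
$$\tfrac1{50}\nabla f^TS_0^{-1}\nabla f\le\tfrac1{50}\Big(\frac{8m}{400^2}+25+25(4n+2)\varepsilon^2\Big)<1 .$$
All states of the run are legal and satisfy $\|z\|^2\le4m+2<75^2$. Lemma 1 with $R=75$ and $J,J_1=O(n)$ completes the proof. ∎

## 4 Convergence Under All Other Clocks

One might expect a sufficiently fine ratchet to accumulate the effect of any vibration whose amplitudes are not summable. The next theorem rules this out. The reason is a conservation law: along a flat piece of the set of equilibria, the displacement of the net is determined by the partial sums of the clock. The notation of this section is independent of section 3.

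**Theorem 2.** *If the clock $c$ is not swinging, then every run of every clocked Hopfield net converges.*

**Proof.** *Step 1: the clock.* Both $c(2k)$ and $c(2k+1)$ converge. Let $c_k=(c_{k,0},c_{k,1})$ be this pair minus its limit, and let $C_k=\sum_{j<k}c_j$. Define the convex cone
$$\mathcal A=\Big\{\alpha\in\mathbb R^2:\ \liminf_{k\to\infty}\ \inf_{l\ge k}\ \alpha\cdot(C_l-C_k)\ge0\Big\}.$$
If neither $\alpha$ nor $-\alpha$ belonged to $\mathcal A$, a multiple of $\alpha\cdot c_k$ would swing by 1. Hence $\mathcal A\cup-\mathcal A=\mathbb R^2$. A convex cone other than the whole plane lies in a closed half-plane. So there is an orthonormal basis $e_1,e_2$ such that
$$\{\alpha:\alpha\cdot e_1>0\}\subseteq\mathcal A,\qquad e_2\in\mathcal A. \tag{4.1}$$

*Step 2: limit points.* Put $u_k=y(2k)$, $v_k=y(2k+1)$, and $z_k=(u_k,v_k)$. After absorbing the limits of the clock into two bias vectors, we have
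$$v_k=\sigma(Wu_k+b_0+c_{k,0}w),\qquad u_{k+1}=\sigma(Wv_k+b_1+c_{k,1}w).$$
Let $\Gamma$ be the continuous map that takes $z_k$ to $z_{k+1}$ when the clock terms are deleted. Then $z_{k+1}-\Gamma(z_k)\to0$. The map $\Gamma$ minimizes
$$E(u,v)=\tfrac12\|u\|^2+\tfrac12\|v\|^2-u^TWv-b_1\cdot u-b_0\cdot v$$
over the cube, first in $u$ and then in $v$. Both minimizers are unique, so $E(\Gamma(z))<E(z)$ outside the set $\mathcal Z$ of fixed points.

A point $p\in\mathcal Z$ satisfies $p=\sigma(p-\nabla E(p))$. Every index therefore belongs to at least one of the sets
$$A(p)=\{j:p_j\in\{0,1\}\},\qquad N(p)=\{j:\partial_jE(p)=0\}.$$
If $p,q\in\mathcal Z$ have $A(p)=A(q)$ and agree on this set, then
$$E(q)-E(p)=\tfrac12(\nabla E(p)+\nabla E(q))\cdot(q-p)=0.$$
Thus $E(\mathcal Z)$ is finite.

For any level $\lambda\notin E(\mathcal Z)$, compactness shows that $E\circ\Gamma$ stays a positive distance below $\lambda$ on $\{E\le\lambda\}$. Sufficiently late, the run cannot leave this sublevel set. Hence $E(z_k)$ converges. If $p$ is a limit point of the run, then so is $\Gamma(p)$, and they have the same energy. So all limit points lie in $\mathcal Z$, and $z_{k+1}-z_k\to0$.

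*Step 3: the conservation law.* Let $Q$ be the Hessian of $E$. For $p\in\mathcal Z$, define the subspace
$$T_p=\{x:\ x_j=0\text{ for }j\in A(p),\ \ (Qx)_j=0\text{ for }j\in N(p)\}.$$
Write $P_V$ for the orthogonal projection onto a subspace $V$, and let $B$ be the linear map $(\gamma_0,\gamma_1)\mapsto2(\gamma_1w,\gamma_0w)$. A *window in* a set $U$ is an interval $[k,l]$ with $z_k,\dots,z_l\in U$. The symbol $o(1)$ denotes a quantity that tends to zero as $k\to\infty$, uniformly in $l$.

We claim that a sufficiently small closed ball $U_p$ centered at $p$ has two properties:
$$T_p\subseteq T_q\ \text{ and }\ q-p\in T_q\qquad\text{for }q\in U_p\cap\mathcal Z, \tag{4.2}$$
$$P_{T_p}(z_l-z_k)=P_{T_p}B(C_l-C_k)+o(1)\qquad\text{on windows in }U_p. \tag{4.3}$$
The first holds because, for $q$ near $p$, we have $A(q)\subseteq A(p)$, $N(q)\subseteq N(p)$, and $q_j=p_j$ on $A(q)$.

For the second, observe that in a late window all excitations are close to the corresponding entries of $p-\nabla E(p)$. Coordinates outside $A(p)$ are therefore unsaturated, and coordinates outside $N(p)$ equal those of $p$. Write $(\tilde u_k,\tilde v_k)=z_k-p$, and let $x=(x^u,x^v)\in T_p$. The vector $x$ is supported on unsaturated coordinates. The vector $Qx=(x^u-Wx^v,\ x^v-Wx^u)$ vanishes on the support of $z_k-p$. By the symmetry of $W$,
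$$\begin{aligned}
x^v\cdot\tilde v_k&=x^v\cdot(W\tilde u_k+c_{k,0}w)=x^u\cdot\tilde u_k+c_{k,0}\,x^v\cdot w,\\
x^u\cdot\tilde u_{k+1}&=x^u\cdot(W\tilde v_k+c_{k,1}w)=x^v\cdot\tilde v_k+c_{k,1}\,x^u\cdot w .
\end{aligned}$$
So $2x^u\cdot\tilde u_k$ changes by exactly $x\cdot Bc_k$ in each step, and it differs from $x\cdot(z_k-p)$ by $o(1)$. This proves equation 4.3.

*Step 4: a common direction of motion.* The family $\mathcal V$ consisting of the zero subspace and all the $T_p$ is finite. Consider the orthogonal projections $\Pi=P_T-P_V$ with $V\subseteq T$ in $\mathcal V$. For small $\eta>0$, the vector $g=B(e_1+\eta e_2)$ satisfies, for all of them,
$$g\cdot\Pi Be_1>0\ \text{ if }\Pi Be_1\ne0,\qquad g\cdot\Pi Be_2>0\ \text{ if }\Pi Be_1=0\ne\Pi Be_2 .$$
These conditions are open, so there is a basis $\{g_i\}$ of the whole space whose members all satisfy them. By equation 4.1, $B^T\Pi g_i\in\mathcal A$ for all $\Pi$ and $i$.

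Say that a linear map $\pi$ *ascends on* $U$ if
$$g_i\cdot\pi(z_l-z_k)\ge-o(1)\qquad\text{on windows in }U,\text{ for every }i.$$
Equation 4.3 now gives
$$P_{T_p}-P_V\text{ ascends on }U_p\quad\text{whenever }V\in\mathcal V,\ V\subseteq T_p. \tag{4.4}$$

*Step 5: patching.* Let $L$ be compact, and suppose that each point of $L\cap\mathcal Z$ has a neighborhood on which both $\pi$ and the identity $I$ ascend. We claim that $\pi$ ascends on $L$.

A point outside $\mathcal Z$ has a neighborhood that is visited only finitely often, and every map ascends there. Take a finite cover of $L$ by neighborhoods of these two kinds. Choose $r>0$ so that every ball of radius $2r$ centered in $L$ lies in one of them.

Cut a late window in $L$ into pieces, ending a piece when its displacement first reaches $r$. Each piece lies in one neighborhood. On a completed piece, every $g_i\cdot z$ changes by at least $-o(1)$. Since the $g_i$ form a basis, one of these changes exceeds a fixed positive constant. Thus the bounded function $\sum_ig_i\cdot z$ gains a fixed amount on each completed piece, and the number of pieces is bounded. Adding the inequalities for $\pi$ over the pieces proves the claim.

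*Step 6: induction on dimension.* We show, by downward induction on $\dim T_p$, that $I-P_V$ ascends on $U_p$ for all $V\in\mathcal V$ with $V\subseteq T_p$. By equation 4.4, it suffices to treat $V=T_p$.

Fix $i$ and $\varepsilon>0$, and put
$$\psi(z)=g_i\cdot(I-P_{T_p})(z-p),\qquad L=\{z\in U_p:|\psi(z)|\ge\varepsilon\}.$$
If $q\in L\cap\mathcal Z$, then $q-p\notin T_p$, so $T_q$ strictly contains $T_p$ by equation 4.2. (When $\dim T_p$ is maximal, there is no such $q$.) By induction, both $I$ and $I-P_{T_p}$ ascend on $U_q$. By step 5, $I-P_{T_p}$ ascends on $L$.

Suppose that $\psi$ fell by at least $6\varepsilon$ on arbitrarily late windows in $U_p$. Each such window starts with $\psi\ge3\varepsilon$ or ends with $\psi\le-3\varepsilon$. Late steps change $\psi$ by less than $\varepsilon$. So an initial or final part of the window lies in $L$, and $\psi$ falls by at least $\varepsilon$ on that part. This is a contradiction. Since $i$ and $\varepsilon$ were arbitrary, the induction is complete.

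Taking $V=0$ and applying step 5 once more, we find that $I$ ascends on the whole cube. Each bounded sequence $g_i\cdot z_k$ therefore has equal lower and upper limits. Hence $z_k$ converges. ∎

Call the one-neuron network $\hat y(\nu+1)=\sigma(1-\hat y(\nu))$ the *blinker*. A net that simulates it from $\hat y(0)=0$ cannot converge. Theorems 1 and 2 thus give the announced dichotomy.

**Corollary 1.** *For a bounded real clock $c$, the following are equivalent:*

1. *$c$ is swinging.*
2. *Some run of some clocked Hopfield net fails to converge under $c$.*
3. *Every analog network of $n$ neurons is simulated under $c$ by a clocked Hopfield net of $O(n)$ units.*

## 5 Fading Clocks and Their Energy Cost

The rate at which a clock may fade depends strongly on its waveform.

**Corollary 2.** *Let $a(t)\ge0$ decrease to zero.*

1. *If $q$ is periodic, then the clock $a(t)q(t)$ is not swinging.*
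2. *A swinging clock with $|c(t)|\le a(t)$ exists if and only if $\sum a(t)=\infty$.*
3. *With independent fair signs, the clock $\pm a(t)$ is almost surely swinging if $\sum a(t)^2=\infty$, and almost surely not swinging otherwise.*

**Proof.** For a clock tending to zero, the sequence 2.2 eventually has constant sign unless $\beta=0$. We may therefore assume $\beta=0$.

In case 1, the sequence equals $a(2k)q_k$ plus an absolutely summable term, where $q_k$ is periodic. Split $q_k$ into its mean and a part of mean zero. By Dirichlet's test, the partial sums are a monotone sequence plus a convergent one, which excludes swinging.

In case 2, a summable clock gives convergent partial sums. If $\sum a(t)=\infty$, take $\alpha_0=\alpha_1=1$ and $c(t)=\pm a(t)$, reversing the sign after sufficiently long blocks.

In case 3, if $\sum a(t)^2<\infty$, then both $\sum c(2k)$ and $\sum c(2k+1)$ converge almost surely. Otherwise $\sum c(t)$ diverges almost surely, by Kolmogorov's three-series theorem. Its partial sums form a martingale with bounded increments, so they are then almost surely unbounded in both directions. ∎

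We now measure the energy that the clock supplies. The usual energy for parallel updates (Marcus & Westervelt, 1989; Koiran, 1994) is
$$E(t)=\tfrac12\|y(t)\|^2+\tfrac12\|y(t+1)\|^2-y(t+1)^TWy(t)-b\cdot\big(y(t)+y(t+1)\big).$$
Put $\Delta_t=y(t+1)-y(t-1)$. The *work* done by the clock at time $t$ is $c(t)\,w\cdot\Delta_t$.

**Theorem 3.**

1. *Let $\sum c(t)^2<\infty$. In every clocked Hopfield net, the total absolute work and the total variation of $E(t)$ are bounded independently of the initial state. Every simulation of the blinker from $\hat y(0)=0$ satisfies $(\min G_\nu)/\nu^2\to\infty$.*
2. *Let $0<\theta<1/2$. The clock with $c(0)=0$ and $c(t)=t^{\theta-1}\cos(t^\theta)$ for $t\ge1$ is square-summable. Under this clock, every analog network of $n$ neurons is simulated by a net of $O(n)$ units with $\max G_\nu=O(\nu^{1/\theta})$. Rational networks are simulated with rational weights.*

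**Proof.** The state $y(t+1)$ minimizes the 1-strongly convex function $\frac12\|y\|^2-y\cdot(Wy(t)+b+c(t)w)$ over the cube. Comparison with $y(t-1)$ gives
$$E(t)-E(t-1)\le c(t)\,w\cdot\Delta_t-\tfrac12\|\Delta_t\|^2\le\|w\|^2c(t)^2-\tfrac14\|\Delta_t\|^2. \tag{5.1}$$
Since $E$ is bounded, equation 5.1 uniformly bounds both $\sum\|\Delta_t\|^2$ and the total variation of $E$. The Cauchy–Schwarz inequality then bounds the total absolute work.

Square summability also gives $\sum_{t\le T}\|\Delta_t\|=o(\sqrt T)$. In a simulation of the blinker, the state at even times must move a fixed positive distance between $G_\nu$ and $G_{\nu+1}$. Hence $\nu=o(\sqrt{\min G_\nu})$, which proves part 1.

In part 2, square summability follows from $\theta<1/2$. The derivative of $t^{\theta-1}\cos(t^\theta)$ is $O(t^{2\theta-2})$, which is integrable on $[1,\infty)$. Comparison with an integral therefore gives
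$$\sum_{j<k}c(2j+1)=\frac{\sin\big((2k)^\theta\big)}{2\theta}+\text{const}+o(1).$$
So the clock is swinging, with $\alpha_0=\beta=0$ and $\alpha_1=1$. In the net of theorem 1, every late period in which $t^\theta$ grows by $4\pi$ contains both blocks required by lemma 2. The stage at time $t$ is thus $\Omega(t^\theta)$, and each simulated update takes $2m$ stages. ∎

Siegelmann and Sontag (1995) constructed an analog network with rational weights that simulates a universal Turing machine with linear time overhead, the tape being encoded in the network state. Apply theorem 3 to this network. For each $\delta>0$, we obtain one clock and one finite symmetric net with rational weights that performs $\nu$ steps of the universal machine in time $O(\nu^{2+\delta})$. The total work done by the clock is bounded by a constant that depends neither on the input nor on the length of the computation.

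## 6 Conclusions

For saturated-linear Hopfield nets under parallel updates, every bounded clock either forces all symmetric nets to converge or allows them to simulate all asymmetric ones. The condition of Šíma et al. (2000) is the binary case of this dichotomy. The general case shows that the clock need not supply unlimited energy. It must supply infinitely many reversals, of fixed size, in its accumulated signal.

The results have three limitations. First, our construction is much larger, by a constant factor, than the one for binary clocks, and it reads the simulated state through an affine map. Second, it requires exact arithmetic, as is usual for unbounded analog computation (Maass & Orponen, 1998), so theorem 3 makes no claim about devices with thermal noise. Third, theorem 2 excludes endless computation at a fixed scale, but not computation encoded in signals that shrink to zero. We also do not know the corresponding criterion for smooth sigmoids, where the conservation law of section 4 is no longer available.

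## References

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII* (Lecture Notes in Mathematics 1709, pp. 1–68). Berlin: Springer.

Bennett, C. H. (1982). The thermodynamics of computation—a review. *International Journal of Theoretical Physics, 21*, 905–940.

Dyson, F. J. (1979). Time without end: Physics and biology in an open universe. *Reviews of Modern Physics, 51*, 447–460.

Hopfield, J. J. (1982). Neural networks and physical systems with emergent collective computational abilities. *Proceedings of the National Academy of Sciences, 79*, 2554–2558.

Koiran, P. (1994). Dynamics of discrete time, continuous state Hopfield networks. *Neural Computation, 6*, 459–468.

Kwakernaak, L. J., & van Hecke, M. (2023). Counting and sequential information processing in mechanical metamaterials. *Physical Review Letters, 130*, 268204.

Lai, L., & Song, M. (2025). *On the diameter of subgradient sequences in o-minimal structures.* arXiv:2511.06868.

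Maass, W., & Orponen, P. (1998). On the effect of analog noise in discrete-time analog computations. *Neural Computation, 10*, 1071–1095.

Marcus, C. M., & Westervelt, R. M. (1989). Dynamics of iterated-map neural networks. *Physical Review A, 40*, 501–504.

Orponen, P. (1996). The computational power of discrete Hopfield nets with hidden units. *Neural Computation, 8*, 403–415.

Siegelmann, H. T., & Sontag, E. D. (1995). On the computational power of neural nets. *Journal of Computer and System Sciences, 50*, 132–150.

Šíma, J., & Orponen, P. (2003). Continuous-time symmetric Hopfield nets are computationally universal. *Neural Computation, 15*, 693–733.

Šíma, J., Orponen, P., & Antti-Poika, T. (2000). On the computational complexity of binary and analog symmetric Hopfield nets. *Neural Computation, 12*, 2965–2989.
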